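# A short proof of weak convergence for integrated estimates of quantile curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dette, Wagener and Volgushev compare two conditional quantile curves through the integrated difference of two rearranged kernel estimates, and show that this process has a Gaussian limit when the curves coincide. We give a short proof which covers Nadaraya-Watson and local linear weights at once. It rests on three elementary moment bounds for a weighted sample quantile. Besides the original smoothness and bandwidth assumptions we require $nh^2\to\infty$ for the bandwidth $h$, which the original proof also uses, and a kernel that is bounded away from zero on some interval. Two examples show that the theorem is false if either condition is omitted.

AMS Subject Classification: 62G08, 62G10, 60F17

Keywords and Phrases: quantile regression, monotone rearrangements, Bahadur representation, marked empirical process

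## 1 Introduction

Whether a response depends on a predictor in the same way in two populations is a classical question. For conditional means many nonparametric tests are available [see e.g. Hall and Hart (1990), Delgado (1993) or Neumeyer and Dette (2003)]. For conditional quantiles, Sun (2006) and Dette et al. (2011a) studied $L^2$-type statistics. To detect alternatives at distance $n^{-1/2}$, Dette et al. (2011b), henceforth DWV, integrated the difference of two estimates of the type introduced by Dette and Volgushev (2008). Their main result (Theorems 3.2 and 3.3 there) is the weak convergence of this process under the null hypothesis.

The proof in DWV expands the kernel of the rearrangement and obtains four terms. The linear term needs a covariance calculation and a fourth moment bound, the quadratic term needs a second functional limit theorem, and several rates are taken from earlier papers. We know of no other proof of this theorem, but two related techniques exist. Volgushev et al. (2013) derived a uniform Bahadur-type representation for a smoothed version of the estimate, under lower bounds on the bandwidth of the rearrangement. Closest to our argument is the work of Mammen et al. (2019) on $L^2$-statistics. They use the fact that Bahadur remainders at distant points are nearly independent, so that an integrated remainder is governed by its mean [see Galvao et al. (2020) for this principle in panel models]. They bound the mean by higher order Edgeworth expansions.

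The aim of this note is a complete proof that needs neither kind of expansion. We view the estimate as an average of weighted sample quantiles, so the kernel of the rearrangement is never differentiated. We then follow the principle of Mammen et al. (2019), but obtain the mean in a few lines by exchanging one observation with an independent copy. This device is familiar from weighted conformal prediction [see Tibshirani et al. (2019) or Bhattacharyya and Barber (2024)]. For the mean square of the remainder a crude bound suffices, and we get it by integrating the inversion argument of Ghosh (1971) [see Duttweiler (1973) for the exact order in the i.i.d. case]. What remains is a marked empirical process as in Stute (1997). Beyond elementary facts, the only tools are the inequalities of Hoeffding and Doob and Donsker's theorem.

Section 2 defines the process and Section 3 states the results. We add two conditions to the assumptions listed by DWV, and Section 4 shows that their theorem fails without either of them. The proofs are given in the appendix [see Section 5].

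## 2 The process of integrated quantile estimates

For $j=1,2$ let $(X_{ij},Y_{ij})$, $i=1,\dots,n_j$, be i.i.d. The two samples are independent, and $n=n_1+n_2$. The predictor $X_{ij}$ takes values in $[0,1]$, where it has a continuous positive density $f_j$. The conditional distribution function $F_j(y|x)$ of the response has a continuous density $f_{j,Y}(y|x)$. We fix $p\in(0,1)$, write $q_j(x)=F_j^{-1}(p|x)$ and consider the hypothesis
$$H_0:\ q_1=q_2 .$$

Let $K$ be a kernel and $h$ a bandwidth (called $K_r$ and $h_r$ in DWV), and put
$$u_{ij}=\frac{x-X_{ij}}{h},\qquad s_{j,k}(x)=\frac1{n_jh}\sum_{i=1}^{n_j}K(u_{ij})u_{ij}^k\qquad(k=0,1,2).$$
The Nadaraya-Watson (NW) and local linear (LL) weights are
$$
\begin{aligned}
\text{NW:}&\quad w_{ij}(x)=\frac{K(u_{ij})}{n_jhD_j}, & D_j&=s_{j,0},\\
\text{LL:}&\quad w_{ij}(x)=\frac{K(u_{ij})(s_{j,2}-u_{ij}s_{j,1})}{n_jhD_j}, & D_j&=s_{j,0}s_{j,2}-s_{j,1}^2 .
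\end{aligned}\tag{2.1}
$$
In both cases they sum to one, and $F_j$ is estimated by $\hat F_j(y|x)=\sum_i w_{ij}(x)I\{Y_{ij}\le y\}$.

Now take a strictly increasing distribution function $G$, a second kernel $K_d$ with bandwidth $h_d$, and integers $N_j$ with $n_j=O(N_j)$. The estimate of Dette and Volgushev (2008) is $\hat q_j(x)=G^{-1}(\hat H_j(x))$, where
$$
\begin{aligned}
\hat H_j(x)&=\frac1{N_jh_d}\sum_{k=1}^{N_j}\int_{-\infty}^pK_d\Big(\frac{\hat F_j(G^{-1}(k/N_j)|x)-u}{h_d}\Big)du\\
&=\int\frac1{N_j}\sum_{k=1}^{N_j}I\big\{\hat F_j(G^{-1}(k/N_j)|x)<p+h_dv\big\}K_d(v)\,dv
\end{aligned}\tag{2.2}
$$
and $G^{-1}(1)=\infty$. Suppose that the weights at $x$ are nonnegative, and let $\xi_\tau=\min\{y:\hat F_j(y|x)\ge\tau\}$. Then the indicator in (2.2) equals $I\{k/N_j<G(\xi_{p+h_dv})\}$. Hence, for a probability density $K_d$ on $[-1,1]$ and $h_d<\min(p,1-p)$,
$$\Big|\hat H_j(x)-\int G(\xi_{p+h_dv})K_d(v)\,dv\Big|\le\frac1{N_j}.\tag{2.3}$$

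For both types of weights the process of DWV is
$$S_t=\int_0^t(\hat q_1(x)-\hat q_2(x))\,\hat\omega(x)\,dx,\qquad \hat\omega=D_1D_2,\qquad t\in[0,1].\tag{2.4}$$

**Remark 2.1** The integrand in (2.4) is taken to be $0$ where $\hat\omega=0$. In a finite sample $\hat H_j$ may vanish, and then $\hat q_j=-\infty$. We therefore set $S\equiv0$ if the integrand is not integrable, so that $S$ always has continuous paths. Theorem 3.2 includes the statement that this convention is needed only with probability tending to zero.

## 3 Weak convergence

We write $\partial_1$ and $\partial_2$ for derivatives in the first and second argument, and $\mu_k=\int u^kK(u)\,du$. The assumptions of DWV are the following.

(A) $G$ is twice continuously differentiable and $G''$ is bounded. On compact subintervals of $(0,1)$, $G^{-1}$ has a bounded second derivative.

(B) $f_j$ has a bounded second derivative.

(C) $F_j(y|x)$ is three times differentiable in each argument, and $\partial_2F_j$, $\partial_2^2F_j$, $\partial_2^3F_j$, $\partial_1^3F_j$ are bounded.

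(D) Near $p$, the function $F_j^{-1}(\cdot|x)$ has a bounded second derivative.

(E) $K$ and $K_d$ are bounded symmetric probability densities with support $[-1,1]$. On $(-1,1)$, $K_d$ has a Lipschitz continuous second derivative.

(F) $nh^4\to0$ and $h_d=o(h)$.

(G) $n_j/n\to a_j\in(0,1)$.

We add two conditions.

(H) $nh^2\to\infty$.

(I) $K$ is bounded away from zero on some nondegenerate interval.

The proof in DWV uses (H) in the form $1/(nh)=o(n^{-1/2})$ when it discards the quadratic term. Condition (I) holds as soon as $K$ is positive at one point of continuity. It replaces the uniform consistency of $\hat H_j$, which that proof takes as known [see also Remark 3.4].

Our first result is the key to the proof. It says that the bias of a weighted quantile, measured on the probability scale, is at most the largest weight.

**Lemma 3.1** *Let $Y_1,\dots,Y_m$ be independent with continuous distribution functions, and let $w_1,\dots,w_m\in[0,\kappa]$ be constants with sum one. Put $\hat F(y)=\sum_iw_iI\{Y_i\le y\}$ and $\bar F(y)=E\hat F(y)$. For $\tau\in(0,1)$ define $\xi_\tau=\min\{y:\hat F(y)\ge\tau\}$ and*
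$$V_\tau=\bar F(\xi_\tau)-\tau,\qquad W_\tau=\tau-\sum_iw_iI\{\bar F(Y_i)\le\tau\}.$$
*Then $EW_\tau=0$ and*
$$|EV_\tau|\le\kappa,\qquad EV_\tau^2\le\kappa,\qquad E(V_\tau-W_\tau)^2\le5\kappa^{5/4}.$$

For the main result let $\rho_j(x)=\partial_1F_j^{-1}(p|x)$ and
$$\omega=f_1f_2\quad\text{(NW)},\qquad\omega=\mu_2^2f_1^2f_2^2\quad\text{(LL)}.$$
With $g_j=\omega\rho_j/f_j$ and $\varepsilon_{ij}=p-I\{Y_{ij}\le q_j(X_{ij})\}$ we define
$$Z_j(t)=\frac1{n_j}\sum_{i=1}^{n_j}g_j(X_{ij})\,\varepsilon_{ij}\,I\{X_{ij}\le t\},\qquad t\in\mathbb R .$$

**Theorem 3.2** *Assume (A)-(I), and use either NW or LL weights. Then the integrand in (2.4) is bounded with probability tending to one, and the following statements hold.*

*(a) For $j=1,2$,*
$$\sup_{t\in[0,1]}\Big|\int_0^t(\hat q_j-q_j)\,\hat\omega\,dx-Z_j(t)\Big|=o_P(n^{-1/2}).$$

*(b) Under $H_0$, the process $\sqrt n\,(S_t)_{t\in[0,1]}$ converges weakly in $C[0,1]$ to a centered Gaussian process with covariance function*
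$$p(1-p)\int_0^{s\wedge t}\omega^2(x)\Big(\frac{\rho_1^2(x)}{a_1f_1(x)}+\frac{\rho_2^2(x)}{a_2f_2(x)}\Big)dx .$$

The two choices of $\omega$ give exactly the covariance functions in Theorems 3.2 and 3.3 of DWV.

**Remark 3.3** The proof uses no smoothness of $K_d$, and of $h_d$ it only requires $h_d=O(h)$. In particular $h_d$ may tend to zero arbitrarily fast. Part (a) does not require $H_0$.

**Remark 3.4** For an arbitrary kernel as in (E), Theorem 3.2 remains true if (I) is replaced by the condition $\sup\{|\hat q_j(x)|:\hat\omega(x)>0\}=O_P(1)$ for $j=1,2$. This condition is weaker than the uniform consistency used by DWV. The few extra lines are given in Section 5.3.

## 4 The role of the additional assumptions

This section is not needed for the proofs. In both examples we use NW weights, $p=1/2$, $N_j=n_j$ and $h_d=n^{-2}$. The predictors are uniform on $[0,1]$. The responses are independent of the predictors and have the distribution function $G(y)=\exp(-\exp(-y))$, which is also used in (2.2). Then $H_0$ and (A)-(G) hold in both examples.

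**Example 4.1** (*Condition (H) cannot be omitted.*) Let $K=\frac12I_{[-1,1]}$, $a_1\ne a_2$ and $h=\lambda n^{-1/2}$ with any $\lambda>0$. Let $M_j(x)$ be the number of indices $i$ with $|X_{ij}-x|\le h$, and let $m_j(x)$ be the sample median of the corresponding uniform variables $G(Y_{ij})-\frac12$ (zero if there are none).

Apply Chernoff's bound to the counts in cells whose length is a small multiple of $h$. It shows that $M_j\asymp nh$ on $[0,1]$ with probability tending to one, and that $D_j=M_j/(2n_jh)\to1$ in probability, uniformly on $[h,1-h]$. There are $O(n)$ different windows, so Hoeffding's inequality gives $\sup_x|m_j(x)|=o_P(1)$. By (2.3) we have $\hat H_j=\frac12+m_j+O(1/n)$. Therefore, uniformly in $x$,
$$\hat q_j-q_j=(G^{-1})'(\tfrac12)\,m_j+(\beta+o_P(1))\,m_j^2+O_P(1/n),\qquad\beta=\tfrac12(G^{-1})''(\tfrac12)>0 .$$

Given the predictors, $\int_0^1(m_1-m_2)\hat\omega\,dx$ is symmetrically distributed. The median of $M$ uniform variables has variance $(1+o(1))/(4M)$ and fourth central moment $O(M^{-2})$, and disjoint windows give independent medians. Hence $\int_0^1m_j^2\hat\omega\,dx$ has conditional mean $(1+o_P(1))/(8n_jh)$ and conditional variance $O_P(h(nh)^{-2})$. Consequently $\sqrt nS_1$ is a symmetric random variable plus
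$$\frac{\beta}{8\lambda}\Big(\frac1{a_1}-\frac1{a_2}\Big)+o_P(1),$$
and it cannot have a centered normal limit.

**Example 4.2** (*Condition (I) cannot be omitted.*) Let $h=n^{-1/3}$, enumerate the rationals in $[0,1]$ as $r_1,r_2,\dots$, and let $K(u)$ be proportional to
$$I\{|u|\le1\}\inf_k2^k\big||u|-r_k\big| .$$
The infimum is smaller than $\eta$ on a set of measure at most $4\eta$. Thus $K$ is positive almost everywhere on $[-1,1]$, but it tends to zero at every rational point.

Let $Y_{i^*1}$ be the smallest response in the first sample. For small $\gamma>0$ the set $A=\{x\in[0,1]:K((x-X_{i^*1})/h)>\gamma\}$ has positive measure. Let $X$ be another predictor of this sample. The translates of a set of positive measure by $h\mathbb Q$ cover almost all of $\mathbb R$, so almost surely $X+h\mathbb Q$ contains a density point of $A$. Hence $A\cap\{x:K((x-X)/h)<\gamma/(3n)\}$ has positive measure. Repeating this for each remaining predictor, we obtain a set of positive measure on which $w_{i^*1}(x)>3/4$.

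With probability at least $1/2$ we have $Y_{i^*1}\le G^{-1}(1/n_1)$, and then $\hat H_1=0$ and $\hat q_1=-\infty$ on this set. Moreover, $\hat\omega>0$ almost everywhere with probability tending to one. So the probability that the integrand in (2.4) is not integrable stays bounded away from zero.

## 5 Appendix: Proofs

### 5.1 Proof of Lemma 3.1

We write $\xi$ and $V$ for $\xi_\tau$ and $V_\tau$.

*The mean.* Let $Y_i'$ be a copy of $Y_i$ independent of the sample, and let $\hat F_{-i}$ be $\hat F$ without its $i$th term. Then
$$\hat F_{-i}(Y_i')\le\hat F(Y_i')\le\hat F_{-i}(Y_i')+w_i .$$
Replacing $Y_i'$ by $Y_i$ does not change the distributions of the two bounds. As there are almost surely no ties, it turns them into $\hat F(Y_i-)$ and $\hat F(Y_i)$. Since $\hat F(y)<\tau$ means $y<\xi$, and $\hat F(y-)<\tau$ means $y\le\xi$, we obtain
$$P(Y_i<\xi)\le P(Y_i'<\xi)\le P(Y_i\le\xi).$$
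Multiplying by $w_i$ and summing gives $E\hat F(\xi-)\le E\bar F(\xi)\le E\hat F(\xi)$. Both $\hat F(\xi-)$ and $\hat F(\xi)$ are within $\kappa$ of $\tau$, so $|EV|\le\kappa$.

*The mean square.* Define $W_u$ by the formula of the lemma for $u\in[0,1]$, and put $W_u=0$ otherwise. The mixture with weights $w_i$ has the continuous distribution function $\bar F$, so $EW_u=0$ by the probability integral transform. Moreover, $\bar F(\xi)\le u$ holds if and only if $\sum_iw_iI\{\bar F(Y_i)\le u\}\ge\tau$. Thus for all real $s$
$$V\le s\iff W_{\tau+s}\le s.\tag{5.1}$$
Since $\sum_iw_i^2\le\kappa$, the inequality of Hoeffding (1963) gives $P(\pm W_u\ge s)\le\exp(-2s^2/\kappa)$ for $s>0$. By (5.1), each of $|V|$ and $|W_\tau|$ therefore exceeds $s$ with probability at most $2\exp(-2s^2/\kappa)$. Integration yields $EV^2\le\kappa$.

*The remainder.* By independence,
$$E(W_{\tau+s}-W_\tau)^2\le\sum_iw_i^2\,P\big(\bar F(Y_i)\text{ lies between }\tau\text{ and }\tau+s\big)\le\kappa|s| .$$
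If $s$ lies strictly between $W_\tau$ and $V$, then by (5.1) it lies between $W_\tau$ and $W_{\tau+s}$, so $|s-W_\tau|\le|W_{\tau+s}-W_\tau|$. Integrating over these $s$ gives
$$\tfrac12(V-W_\tau)^2\le\int|W_{\tau+s}-W_\tau|\;I\{|s|<|V|\vee|W_\tau|\}\,ds .$$
The Cauchy-Schwarz inequality now shows that
$$E(V-W_\tau)^2\le4\int\sqrt{\kappa|s|}\,\exp(-s^2/\kappa)\,ds=4\,\Gamma(\tfrac34)\,\kappa^{5/4}\le5\kappa^{5/4}.\qquad\square$$

### 5.2 Proof of Theorem 3.2

We fix one sample, drop its index $j$ where possible and write $m=n_j$. Throughout, $n$ is large, and $c,C$ are positive constants that do not depend on $n,x,y$ or $i$. The symbol $E_X$ denotes expectation given the predictors of both samples. We put
$$\delta=h+(nh)^{-1/2},\qquad\text{so that}\qquad\delta^2=o(n^{-1/2})$$
by (F) and (H).

**Step 1: preliminary bounds.**

*The distribution.* Differentiating $F(F^{-1}(\tau|x)|x)=\tau$ gives $f_Y(q(x)|x)\rho(x)=1$. So $q(x)$ is the only solution of $F(y|x)=p$, and $q$ and $\rho$ are continuous. By compactness $f_Y(y|x)\ge c$ for $|y-q(x)|\le c$. Also $\partial_1^2F$ is bounded, because $F$ and $\partial_1^3F$ are. It follows that for all $x\in[0,1]$ and $y\le\infty$
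$$\big|G(y)-G(q(x))-G'(q(x))\rho(x)(F(y|x)-p)\big|\le C(F(y|x)-p)^2.\tag{5.2}$$
For $|y-q(x)|\le c$ this is Taylor's formula. For other $y$ the left side is bounded and $|F(y|x)-p|$ is bounded away from zero.

*The weights.* By (I) and symmetry, $K\ge c$ on an interval $[\alpha,\alpha+3\eta]\subset(0,1)$ and on its mirror image. Cut $[0,1]$ into $\lceil2/(\eta h)\rceil$ equal cells. Let $\Omega_n$ be the event that every cell contains between $cnh$ and $Cnh$ predictors of each sample. Chebyshev's inequality and a union bound give $P(\Omega_n^c)=O(1/(nh^2))\to0$.

On $\Omega_n$, at most $Cnh$ of the $u_i$ lie in $[-1,1]$, so all $s_{j,k}$ are bounded. One of the intervals $[x-h,x]$ and $[x,x+h]$ is contained in $[0,1]$. Hence at least $cnh$ of the $u_i$ lie in each of $[\alpha,\alpha+\eta]$ and $[\alpha+2\eta,\alpha+3\eta]$, or in each of their mirror images. This gives $s_0\ge c$ and
$$s_0s_2-s_1^2=\frac1{2(mh)^2}\sum_{i,l}K(u_i)K(u_l)(u_i-u_l)^2\ge c .$$
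Thus on $\Omega_n$, for all $x\in[0,1]$,
$$|w_i(x)|\le\frac C{nh}I\{|u_i|\le1\},\qquad\sum_i|w_i(x)|\le C.\tag{5.3}$$

We measure the irregularity of the design at $x$ by
$$e(x)=\sum_{j=1}^2\sum_{k=0}^2|s_{j,k}(x)-\mu_kf_j(x)| ,$$
which is bounded on $\Omega_n$. Each $s_{j,k}(x)$ has bounded mean and variance $O(1/(nh))$. For $x\in[h,1-h]$ its mean is $\mu_kf_j(x)+O(h)$. Therefore
$$E\int_0^1e(x)\,dx\le C\delta.\tag{5.4}$$

Let $B$ be the set of $x$ at which some weight $w_i(x)$ is negative. It is empty for NW weights. For LL weights $x\in B$ implies $s_2<|s_1|$, and since $\mu_1=0$ we get
$$e(x)\ge\mu_2f(x)\ge c\qquad(x\in B).\tag{5.5}$$
Finally, $\sum_iw_iu_i$ equals $s_1/s_0$ (NW) or $0$ (LL). By (C), the function $\bar F_x(y)=\sum_iw_i(x)F(y|X_i)$ therefore satisfies on $\Omega_n$
$$|\bar F_x(y)-F(y|x)|\le Ch(h+e(x))\le Ch.\tag{5.6}$$

*The range of $\hat H$.* Given $\theta>0$, Dini's theorem provides $M$ with $F(-M|x)+1-F(M|x)\le\theta$ for all $x$. Apply Chebyshev's inequality as above to the number of observations with $|Y_i|\ge M$ in each cell. By (5.3), with probability tending to one,
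$$\sup_x\sum_i|w_i(x)|\,I\{|Y_i|\ge M\}\le C\theta ,$$
where $C$ does not depend on $\theta$. Choose $\theta$ with $C\theta<\min(p,1-p)/2$. Then the indicator in (2.2) is $1$ for $k/N\le G(-M)$ and $0$ for $k/N\ge G(M)$, so $G(-M)-1/N\le\hat H\le G(M)$. Hence, on an event $\Omega_n'\subset\Omega_n$ with $P(\Omega_n')\to1$, both $\hat H$ and $G\circ q$ take values in a fixed compact subinterval of $(0,1)$. Applied to both samples, this proves the first assertion of the theorem.

From now on we work on $\Omega_n$, which depends only on the predictors.

**Step 2: linearization.** For $x\notin B$ we apply Lemma 3.1 conditionally on the predictors, with weights $w_i(x)$, $\kappa=C/(nh)$ and $\bar F=\bar F_x$. Put
$$T(x)=\int V_{p+h_dv}\,K_d(v)\,dv\quad(x\notin B),\qquad T(x)=0\quad(x\in B).$$
We claim that there are random variables $Q(x)\ge0$ such that
$$|\hat q(x)-q(x)-\rho(x)T(x)|\le CQ(x)\ \text{ on }\Omega_n',\qquad E_XQ(x)\le C\delta(\delta+e(x)).\tag{5.7}$$

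For $x\notin B$ take
$$Q=\int V_{p+h_dv}^2\,K_d(v)\,dv+h(h+e)+\frac1n .$$
Lemma 3.1 gives the bound for $E_XQ$. For $\tau=p+h_dv$, (5.6) yields $F(\xi_\tau|x)-p=V_\tau+h_dv+O(h(h+e))$. Insert $y=\xi_\tau$ in (5.2) and integrate against $K_d$. By (2.3) and $\int vK_d(v)\,dv=0$,
$$\hat H-G(q)=G'(q)\rho\,T+O(Q).$$
Since $T^2\le Q\le C$, we also have $(\hat H-G(q))^2\le CQ$. Taylor's formula for $G^{-1}$ now gives (5.7).

For $x\in B$ take $Q=|\hat H-G(q)|$. The first part of (5.7) holds because $G^{-1}$ is Lipschitz on compact subintervals of $(0,1)$. For the second part let $y_k=G^{-1}(k/N)$ and $\Delta_k=h_d+|\hat F(y_k|x)-F(y_k|x)|$. Then $E_X\Delta_k^2\le C\delta^2$ by (5.3) and (5.6). The $k$th indicator in (2.2) can differ from $I\{F(y_k|x)<p\}=I\{k/N<G(q)\}$ only if $|F(y_k|x)-p|\le\Delta_k$. By (5.2) this forces $|k/N-G(q)|\le C\Delta_k$. Markov's inequality and comparison with an integral give
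$$E_XQ\le\frac1N+\frac1N\sum_{k=1}^N\min\Big\{1,\frac{C\delta^2}{(k/N-G(q))^2}\Big\}\le C\delta .$$
In view of (5.5), this completes the proof of (5.7).

From (5.4) and (5.7) we conclude that
$$\int_0^1|\hat q-q-\rho T|\,\hat\omega\,dx=O_P(\delta^2)=o_P(n^{-1/2}).\tag{5.8}$$

**Step 3: the remainder averages out.** Define
$$L(x)=\frac1{mh}\sum_iK(u_i)g(X_i)\varepsilon_i,\qquad R=\hat\omega\rho\,T-L .$$
Given the predictors, the variables $F(Y_i|X_i)$ are independent and uniform, and $\varepsilon_i=p-I\{F(Y_i|X_i)\le p\}$. So $E_XL=0$, and Lemma 3.1 gives the first of the bounds
$$|E_XR(x)|\le\frac C{nh},\qquad E_XR(x)^2\le\frac C{nh}\big(e(x)+o(1)\big).\tag{5.9}$$
Here and below $o(1)$ is nonrandom and uniform in $x$.

On $B$ we have $R=-L$, and the second bound follows from $E_XL^2\le C/(nh)$ and (5.5). Now let $x\notin B$ and $|\tau-p|\le h_d$. If $w_i\neq0$, then $|\bar F_x-F(\cdot|X_i)|\le Ch$ by (5.6) and (C). Hence $I\{\bar F_x(Y_i)\le\tau\}$ and $I\{F(Y_i|X_i)\le p\}$ differ with conditional probability at most $Ch$. The centered variable $W_\tau-\sum_iw_i\varepsilon_i$ thus has conditional variance at most $Ch/(nh)$. By Lemma 3.1 and Jensen's inequality,
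$$E_X\Big(T-\sum_iw_i\varepsilon_i\Big)^2\le\frac C{nh}\big((nh)^{-1/4}+h\big).$$
By (2.1), $mh\,\hat\omega\,w_i$ is $K(u_i)$ times a polynomial in $u_i$ and the $s_{j,k}$. At $s_{j,k}=\mu_kf_j(x)$ this polynomial equals $\omega(x)/f(x)$. Since $g=\omega\rho/f$ is uniformly continuous,
$$\big|mh\,\hat\omega(x)\rho(x)w_i(x)-K(u_i)g(X_i)\big|\le C\big(e(x)+o(1)\big)I\{|u_i|\le1\}.$$
As $e$ is bounded and at most $Cnh$ indices contribute, the last two displays give the second bound in (5.9).

Let $R^0=R-E_XR$. Given the predictors, $R^0(x)$ depends only on those $Y_i$ with $|X_i-x|\le h$. Therefore, in the identity
$$\int_0^tR^0(x)\,dx=\int_0^{3h}\ \sum_{k\ge0:\ s+3hk\le t}R^0(s+3hk)\,ds,$$
the integrand is, for each $s$, a partial sum of independent centered variables. By Doob's inequality, the maximal absolute partial sum has second moment at most four times the sum of the variances. Together with the Cauchy-Schwarz inequality, (5.9) and (5.4), this gives
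$$E_X\sup_{t\in[0,1]}\Big(\int_0^tR^0\,dx\Big)^2\le12h\int_0^1E_XR^2\,dx=o_P(1/n).$$
Since $|E_XR|\le C\delta^2$, we obtain from (5.8)
$$\sup_{t\in[0,1]}\Big|\int_0^t(\hat q-q)\,\hat\omega\,dx-\int_0^tL\,dx\Big|=o_P(n^{-1/2}).\tag{5.10}$$

**Step 4: the limit.** We use Donsker's theorem in the following form [see van der Vaart (1998), Theorem 19.5]. If a class of measurable functions is covered by $\mathcal N(\eta)$ brackets of $L^2$-size $\eta$, and $\int_0^1\sqrt{\log\mathcal N(\eta)}\,d\eta<\infty$, then its empirical process converges weakly in the supremum norm to a tight centered Gaussian process with the same covariance.

The process $\sqrt m\,Z$ is the empirical process of the centered functions $\varphi(x,y)I\{x\le t\}$, where $\varphi(x,y)=g(x)(p-I\{y\le q(x)\})$ is bounded. For an equidistant grid $(t_l)$, the brackets $\varphi I\{x\le t_{l-1}\}\pm|\varphi|I\{t_{l-1}<x\le t_l\}$ show that $\mathcal N(\eta)=O(\eta^{-2})$. So $\sqrt m\,Z$ converges weakly to a time-changed Brownian motion, which has continuous paths and covariance
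$$p(1-p)\int_0^{s\wedge t}g^2f\,dx=p(1-p)\int_0^{s\wedge t}\frac{\omega^2\rho^2}{f}\,dx\qquad(s,t\in[0,1]).$$
In particular $\sup_{|s-t|\le h}|Z(s)-Z(t)|=o_P(n^{-1/2})$. The substitution $x=X_i+hu$ and $Z(0)=0$ now give, uniformly in $t\in[0,1]$,
$$\int_0^tL\,dx=\int\big(Z(t-hu)-Z(-hu)\big)K(u)\,du=Z(t)+o_P(n^{-1/2}).$$
With (5.10) this proves (a).

Under $H_0$, part (a) yields $\sqrt nS=\sqrt n(Z_1-Z_2)+o_P(1)$ in the supremum norm. The processes $Z_1$ and $Z_2$ are independent, $n_j/n\to a_j$, and $S$ has continuous paths. This proves (b). $\square$

### 5.3 Proof of Remark 3.4

Condition (I) was used only to obtain $D_j\ge c$, and through this the range of $\hat H_j$. The range is now controlled by assumption, with probability arbitrarily close to one. We define $\Omega_n$ with $\eta=1$.

If the $s_{j,k}(x)$ in $D_j(x)$ are replaced by their means, the result is bounded away from zero on $[0,1]$, because at least one half of the window lies in $[0,1]$. For small $c_0>0$, Chebyshev's inequality therefore shows that $B_0=\{x:D_1(x)\wedge D_2(x)<c_0\}$ has expected measure $O(1/(nh))$. Moreover $e\ge c$ on $B_0$.

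Put $T=0$ on $B_0$. Then $B_0$ contributes $O_P(\delta^2)$ to (5.8). Off $B_0$ the bounds (5.3) and (5.6) hold, and so does (5.7). Steps 3 and 4 apply with $B\cup B_0$ in place of $B$. $\square$
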